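\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\cL{\mathcal L}
\def\cF{\mathcal F}

\begin{document}

\title{Error Bounds and Quadratic Growth at Nonisolated Solutions of Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary points of finite-dimensional nonlinear programs with $C^2$ data, allowing them to be nonisolated and to violate strict complementarity. Under the metric subregularity constraint qualification, we prove that a local error bound for the stationary set forces each nearby stationary point to be joined to the reference point by an almost straight path of stationary points. Hence the objective is locally constant on this set, and the \L ojasiewicz inequality holds with exponent $1/2$. The separation of stationary values, assumed alongside the error bound since the work of Luo and Tseng, is thus locally automatic. At a local minimizer the error bound implies quadratic growth, but the converse can fail even for bound constraints. Under the relaxed constant rank constraint qualification, we give a pointbased condition on the critical cone and the Hessian of the Lagrangian that guarantees the converse. It is exact for these data: whenever it fails, some linearly constrained $C^\infty$ program with the same cone and Hessian has quadratic growth but no error bound.

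\medskip\noindent
{\bf Keywords:} Error bound, \L ojasiewicz inequality, quadratic growth, nonisolated solution, tilt stability, relaxed constant rank constraint qualification.

\noindent
{\bf Mathematics Subject Classification:} 49J53, 90C31, 90C46.
\end{abstract}

\section{Introduction}

A local minimizer of a nonlinear program (NLP) is tilt-stable \cite{PR98} if it persists as a locally unique, Lipschitzian solution when a small linear term is added to the objective. Building on \cite{GM15}, Chieu, Trang and Yen \cite{CTY25} showed that one quadratic form decides this property under the relaxed constant rank constraint qualification (RCRCQ). The Hessian of the Lagrangian must be positive definite on the span of the critical cone, and the choice of multiplier does not matter.

Tilt-stable minimizers are isolated. Programs with continuous symmetries or redundant variables often have continua of solutions, and their local analysis rests on three weaker properties: the error bound (metric subregularity of the subdifferential), the \L ojasiewicz inequality with exponent $1/2$, and quadratic growth away from the solution set. The first two are the usual routes to linear convergence of descent methods. The third involves only function values and is often the easiest to verify.

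The relations among these properties are understood in several cases. Quadratic growth is equivalent to the error bound for convex functions \cite{AG08}. Growth at an isolated minimizer is equivalent to strong subregularity for semialgebraic functions \cite{DI15}, and for NLPs under the metric subregularity constraint qualification (MSCQ) \cite{CHNT21}. At an arbitrary local minimizer, subregularity implies growth away from the stationary set \cite{DMN14}. For weakly convex functions, growth implies the error bound if the growth constant is large compared with the modulus of weak convexity \cite{LDZ24}. Second-order conditions for growth at nonisolated minimizers go back to \cite{BI95}. The closest work is that of Rebjock and Boumal \cite{RB25} on unconstrained $C^2$ functions. They proved that growth, the \L ojasiewicz inequality and the error bound for the set of minimizers are all equivalent to the Morse--Bott property, so that the minimizers form a manifold. With inequality constraints and no strict complementarity, this manifold need not exist (Example~\ref{ex:2}).

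Two questions arise for such programs. The first goes back to Luo and Tseng \cite{LT93}. Their error bound measures the distance to the set of all stationary points. It is accompanied by a second hypothesis, that stationary points with different objective values stay apart. Versions of this hypothesis are also used in \cite{TY09}, and in the derivations of the \L ojasiewicz inequality from the error bound in \cite{LP18,PL18}. It holds locally for analytic or semialgebraic data, but it is a real restriction on smooth data. \emph{Does it follow from the error bound?} The second question concerns nonisolated minimizers: \emph{when does quadratic growth imply the error bound?}

Theorem~\ref{th:main1} answers the first question affirmatively for NLPs with $C^2$ data, locally around any stationary point satisfying MSCQ. The stationary set is almost invariant under contraction toward that point, the objective is constant on it nearby, and the \L ojasiewicz inequality holds with exponent $1/2$. The statement fails for $C^{1,1}$ objectives, and it fails without a constraint qualification.

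Theorem~\ref{th:main2} answers the second question under RCRCQ, as far as the critical cone and the quadratic form of \cite{CTY25} can decide it. Motion along the solution set acts on the transversal variables as a tilt. Growth implies the error bound if certain tilted quadratic programs, on finitely many cones, have no stationary points other than global minimizers. If this condition fails, the implication fails for a linearly constrained program with the same cone and form. When growth holds and the minimizers form a $C^1$ manifold of positive dimension, the condition is exactly the semidefinite version of the tilt stability test of \cite{CTY25}.

Both results rest on a comparison of scales. For the first, we single out the largest slope that can obstruct motion toward the reference point, and use the error bound to show that this slope is zero. For the second, we follow an approximately stationary sequence through the finitely many orders of magnitude of its multipliers and slacks.

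Section 2 collects definitions and known facts. Section 3 describes the stationary set under the error bound. Section 4 treats quadratic growth and gives examples. Section 5 lists two open questions.

\section{Preliminaries}

We write $\B_\delta(x)$ for the closed Euclidean ball, $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$, and $T_A(x)$, $N_A(x)$ for the tangent and limiting normal cones. Consider the program
\begin{equation}\label{nlp}
\text{minimize}\quad\varphi(x)\quad\text{subject to}\quad q_i(x)=0\ \ (i\in E),\qquad q_i(x)\le0\ \ (i\in I),
\end{equation}
where $E$ and $I$ are finite and all functions are $C^2$ on $\R^n$. Let $\Gamma$ be the feasible set and let $f:=\varphi+\delta_\Gamma$, where $\delta_\Gamma$ is the indicator function. The limiting subdifferential is $\partial f(x)=\nabla\varphi(x)+N_\Gamma(x)$ on $\Gamma$, and it is empty elsewhere. The \emph{stationary set}
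\[
\Sigma:=\{x\mid 0\in\partial f(x)\}
\]
is closed. The Lagrangian is $\cL(x,\lambda):=\varphi(x)+\la\lambda,q(x)\ra$.

We work near a point $\ox\in\Sigma$, so we discard the constraints inactive there and assume $q(\ox)=0$. In the lemmas and proofs we also take $\ox=0$ and $\varphi(\ox)=0$.

\begin{definition}
The \emph{error bound} holds at $\ox$ if, for some $\kappa>0$,
\begin{equation}\tag{EB}
d(x,\Sigma)\le\kappa\,d\big(0,\partial f(x)\big)\quad\text{for all }x\in\Gamma\text{ near }\ox.
\end{equation}
The \emph{\L ojasiewicz inequality with exponent $1/2$} holds at $\ox$ if, for some $\theta>0$,
\begin{equation}\tag{LI}
|\varphi(x)-\varphi(\ox)|\le\theta\,d\big(0,\partial f(x)\big)^2\quad\text{for all }x\in\Gamma\text{ near }\ox.
\end{equation}
If $\ox$ is a local minimizer, put $S:=\{x\in\Gamma\mid\varphi(x)\le\varphi(\ox)\}$. \emph{Quadratic growth} holds at $\ox$ if, for some $\alpha>0$,
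\begin{equation}\tag{QG}
\varphi(x)\ge\varphi(\ox)+\alpha\,d(x,S)^2\quad\text{for all }x\in\Gamma\text{ near }\ox.
\end{equation}
\end{definition}

\begin{definition}
MSCQ holds at $\ox$ if, for all $x$ near $\ox$, the distance $d(x,\Gamma)$ is at most a fixed multiple of $\sum_{i\in E}|q_i(x)|+\sum_{i\in I}\max\{q_i(x),0\}$. RCRCQ holds at $\ox$ if, for each $J\subset I$, the family $\{\nabla q_i(x)\mid i\in E\cup J\}$ has constant rank near $\ox$.
\end{definition}

Suppose MSCQ holds at $\ox$. For $x\in\Gamma$ near $\ox$, each $x^*\in N_\Gamma(x)$ then has a Lagrange multiplier of norm at most a fixed multiple of $\|x^*\|$; see \cite{CH17,GM15}. We can therefore fix a closed ball $U$ centered at $\ox$ and a box
\[
D:=[-\beta,\beta]^E\times[0,\beta]^I
\]
with the following property. If $x\in\Gamma\cap U$, $v\in\partial f(x)$ and $\|v\|\le1$, then some $\lambda\in D$ satisfies
\[
\nabla_x\cL(x,\lambda)=v,\qquad\la\lambda,q(x)\ra=0.
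\]
We call it a \emph{multiplier for $(x,v)$}. Let $M>0$ bound $\|\nabla_x^2\cL\|$ on $U\times D$. Since $\varphi\ge\cL(\cdot,\lambda)$ on $\Gamma$ for $\lambda\in D$, such a pair $(x,v)$ satisfies
\begin{equation}\label{weak}
\varphi(u)\ge\varphi(x)+\la v,u-x\ra-\tfrac M2\|u-x\|^2\quad\text{for all }u\in\Gamma\cap U.
\end{equation}
Put $H_\lambda:=\nabla_x^2\cL(\ox,\lambda)$. As $x\to\ox$ and $h\to0$ we have, uniformly in $\lambda\in D$,
\begin{equation}\label{taylor}
\begin{aligned}
\nabla_x\cL(x+h,\lambda)&=\nabla_x\cL(x,\lambda)+H_\lambda h+o(\|h\|),\\
\cL(x+h,\lambda)&=\cL(x,\lambda)+\la\nabla_x\cL(x,\lambda),h\ra+\tfrac12\la h,H_\lambda h\ra+o(\|h\|^2).
\end{aligned}
\end{equation}

Let $a_i:=\nabla q_i(\ox)$. The \emph{critical cone} is
\[
K:=\{w\mid\la\nabla\varphi(\ox),w\ra=0,\ \la a_i,w\ra=0\ (i\in E),\ \la a_i,w\ra\le0\ (i\in I)\}.
\]

\begin{lemma}\label{lem:rcrcq}
Let RCRCQ hold at $\ox\in\Sigma$.
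\begin{itemize}
\item[(i)] MSCQ holds at $\ox$ for every system obtained from \eqref{nlp} by turning a subset of the inequalities into equalities.
\item[(ii)] The restriction of $Q(w):=\frac12\la w,H_\lambda w\ra$ to $\operatorname{span}K$ is the same for all Lagrange multipliers $\lambda$ at $\ox$. The point $\ox$ is a tilt-stable local minimizer if and only if this restriction is positive definite.
\end{itemize}
\end{lemma}

Part (i) holds because these systems inherit RCRCQ, and RCRCQ implies MSCQ \cite{MS11}. Part (ii) is contained in \cite[Theorems 3.1 and 4.1]{CTY25}; the subspace used there equals $\operatorname{span}K$ by \cite[Proposition 4.3]{GM15}.

\section{The Stationary Set under the Error Bound and MSCQ}

In the three lemmas below, MSCQ holds at $0\in\Sigma$, and $x_k\to0$ is a sequence in $\Sigma\setminus\{0\}$. For $\lambda\in D$ put
\[
r_k:=\|x_k\|,\qquad z_k:=-x_k/r_k,\qquad s_k(\lambda):=\nabla_x\cL(x_k,\lambda),
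\]
\[
c_k(\lambda):=\varphi(x_k)-\cL(x_k,\lambda)=\sum_{i\in I}\lambda_i|q_i(x_k)|\ge0.
\]
Both $s_k$ and $c_k$ are affine in $\lambda$. A \emph{scale} is a positive sequence $\tau_k=o(r_k)$. Given a scale, we say that
\begin{itemize}
\item a sequence $\lambda^k\in D$ is \emph{$\tau$-small} if $s_k(\lambda^k)=O(\tau_k)$ and $c_k(\lambda^k)=O(\tau_k^2)$;
\item a sequence $u_k\in\Gamma$ is \emph{$\tau$-close} if $u_k-x_k=O(\tau_k)$ and $\varphi(u_k)-\varphi(x_k)=O(\tau_k^2)$.
\end{itemize}

The first lemma says that the relevant Lagrangians are asymptotically flat in the direction $z_k$.

\begin{lemma}\label{lem:flat}
The following assertions hold.
\begin{itemize}
\item[(i)] $\varphi(x_k)=o(r_k^2)$.
\item[(ii)] If $\lambda^k\in D$, $s_k(\lambda^k)=O(r_k)$ and $c_k(\lambda^k)=o(r_k^2)$, then $\la s_k(\lambda^k),z_k\ra=o(r_k)$ and $\la z_k,H_{\lambda^k}z_k\ra\to0$.
\item[(iii)] If $\lambda^k$ is $\tau$-small and $u_k$ is $\tau$-close, then $\la H_{\lambda^k}z_k,u_k-x_k\ra=o(\tau_k)$.
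\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda^k$ be as in (ii), and abbreviate $s_k=s_k(\lambda^k)$, $c_k=c_k(\lambda^k)$, $H_k=H_{\lambda^k}$. By \eqref{taylor},
\begin{equation}\label{gk}
g_k:=\nabla_x\cL(0,\lambda^k)=s_k+r_kH_kz_k+o(r_k)=O(r_k).
\end{equation}
It suffices to prove each asymptotic relation along some subsequence of an arbitrary subsequence. We may thus assume that $\lambda^k\to\bar\lambda$, that $g_k/r_k\to g$, and that $\lambda_i^k/r_k$ converges in $[0,\infty]$ for each $i\in I$. Let $J$ be the set of $i\in I$ for which this limit is positive.

Since $g_k\to0$, we have $g_k=\sum_i(\lambda_i^k-\bar\lambda_i)a_i$. The terms with $i\in I\setminus J$ are $o(r_k)$, so
\begin{equation}\label{span}
g\in\operatorname{span}\{a_i\mid i\in E\cup J\}.
\end{equation}
For $i\in J$ we have $|q_i(x_k)|\le c_k/\lambda_i^k=o(r_k)$, and $q_i(x_k)=0$ for $i\in E$. As $q(0)=0$, it follows that $\la a_i,z_k\ra\to0$ for $i\in E\cup J$. Hence $\la g_k,z_k\ra=o(r_k)$.

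The two expansions in \eqref{taylor} give
\[
c_k-\varphi(x_k)=\cL(0,\lambda^k)-\cL(x_k,\lambda^k)=\tfrac12r_k\la g_k+s_k,z_k\ra+o(r_k^2),
\]
and therefore
\[
-\varphi(x_k)=\tfrac12r_k\la s_k,z_k\ra+o(r_k^2).
\]
This applies in particular to multipliers for $(x_k,0)$, for which $s_k=0$ and $c_k=0$, and so proves (i). For general $\lambda^k$ it now gives $\la s_k,z_k\ra=o(r_k)$. Taking the inner product of \eqref{gk} with $z_k$ completes the proof of (ii).

In (iii) the hypotheses of (ii) hold and $s_k=o(r_k)$, so $H_kz_k\to g$ by \eqref{gk}. By \eqref{taylor},
\[
\sum_{i\in I}\lambda_i^k|q_i(u_k)|=\varphi(u_k)-\cL(u_k,\lambda^k)=O(\tau_k^2).
\]
For $i\in E\cup J$, both $q_i(u_k)$ and $q_i(x_k)$ are therefore $O(\tau_k^2/r_k)=o(\tau_k)$. Thus $\la a_i,u_k-x_k\ra=o(\tau_k)$ for these $i$, and \eqref{span} yields (iii).
\end{proof}

Consequently, the quadratic error in \eqref{weak} only involves the deviation from radial motion.

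\begin{lemma}\label{lem:two}
Let $u_k=x_k+\tau_kz_k+w_k$ be $\tau$-close.
\begin{itemize}
\item[(i)] For every $\tau$-small sequence $\lambda^k$,
\begin{equation}\label{lower}
\varphi(u_k)-\varphi(x_k)\ge\la s_k(\lambda^k),\tau_kz_k+w_k\ra-c_k(\lambda^k)-\tfrac M2\|w_k\|^2+o(\tau_k^2).
\end{equation}
\item[(ii)] If $v_k\in\partial f(u_k)$ and $v_k=O(\tau_k)$, then
\begin{equation}\label{upper}
\varphi(u_k)-\varphi(x_k)\le\la v_k,\tau_kz_k+w_k\ra+\tfrac M2\|w_k\|^2+o(\tau_k^2).
\end{equation}
Moreover, $\la v_k,z_k\ra=\la s_k(\nu^k),z_k\ra+o(\tau_k)$ for some $\tau$-small sequence $\nu^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h_k:=u_k-x_k$, so that $w_k=h_k-\tau_kz_k$. For $\tau$-small $\lambda^k$, parts (ii) and (iii) of Lemma~\ref{lem:flat} give
\begin{equation}\label{hw}
\la h_k,H_{\lambda^k}h_k\ra=\la w_k,H_{\lambda^k}w_k\ra+o(\tau_k^2)\ge-M\|w_k\|^2+o(\tau_k^2).
\end{equation}
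Now \eqref{lower} follows from $\varphi(u_k)\ge\cL(u_k,\lambda^k)$ and \eqref{taylor}.

For (ii), let $\nu^k$ be a multiplier for $(u_k,v_k)$. Expanding at $u_k$, we obtain
\begin{align*}
s_k(\nu^k)&=v_k-H_{\nu^k}h_k+o(\tau_k),\\
\varphi(x_k)-c_k(\nu^k)&=\varphi(u_k)-\la v_k,h_k\ra+\tfrac12\la h_k,H_{\nu^k}h_k\ra+o(\tau_k^2).
\end{align*}
Hence $\nu^k$ is $\tau$-small. The second equality, \eqref{hw} and $c_k(\nu^k)\ge0$ give \eqref{upper}. The first equality and Lemma~\ref{lem:flat}(iii) give the last assertion.
\end{proof}

Next we select one slope that dominates at all scales. This step relies on the finiteness of the constraint system.

\begin{lemma}\label{lem:slope}
After passing to a subsequence, there are $A>0$ and $\mu^k\in D$ with the following properties. The numbers $\sigma_k:=\la s_k(\mu^k),z_k\ra$ are either all zero or all positive, and
\begin{equation}\label{mu}
\sigma_k=o(r_k),\qquad\|s_k(\mu^k)\|\le A\sigma_k,\qquad c_k(\mu^k)\le A\sigma_k^2.
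\end{equation}
For every scale $\tau_k$ and every $\tau$-small sequence $\lambda^k$,
\begin{equation}\label{dom}
\la s_k(\lambda^k),z_k\ra\le\sigma_k+o(\tau_k).
\end{equation}
\end{lemma}

\begin{proof}
Call a sequence $\lambda^k\in D$ \emph{blocking} if $s_k=s_k(\lambda^k)$ and $c_k=c_k(\lambda^k)$ satisfy, for some $\eta>0$,
\[
\la s_k,z_k\ra\ge\eta\|s_k\|>0,\qquad c_k=O(\|s_k\|^2),\qquad c_k=o(r_k\|s_k\|).
\]
For such a sequence, \eqref{taylor} and Lemma~\ref{lem:flat}(i) give
\[
\eta r_k\|s_k\|\le r_k\la s_k,z_k\ra=c_k+O(r_k^2)=o(r_k\|s_k\|)+O(r_k^2).
\]
Thus $s_k=O(r_k)$ and $c_k=o(r_k^2)$. Lemma~\ref{lem:flat}(ii) then shows that $s_k=o(r_k)$.

For each $k$, cover $D$ by the preimages under $s_k$ of the $2^n$ closed orthants. These cells are polytopes, and $\|s_k(\cdot)\|_1$ is affine on each of them. List the vertices of all cells, with repetitions, as $\lambda^{k,1},\dots,\lambda^{k,N}$, where $N$ does not depend on $k$. Pass to subsequences successively for $j=1,\dots,N$, so that each sequence $(\lambda^{k,j})_k$ either is blocking or has no blocking subsequence.

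If none of them is blocking, let $\mu^k$ be a multiplier for $(x_k,0)$; then $\sigma_k=0$. Otherwise pass to a further subsequence on which one index $j$ maximizes $\la s_k(\lambda^{k,j}),z_k\ra$ among the blocking indices, and put $\mu^k:=\lambda^{k,j}$. In both cases \eqref{mu} holds.

Suppose that \eqref{dom} fails. Then $\la s_k(\lambda^k),z_k\ra\ge\sigma_k+2\ve\tau_k$ along a subsequence, for some $\ve>0$. Since $\lambda^k$ is $\tau$-small, there is $\eta>0$ such that
\begin{equation}\label{vertex}
\la s_k(\lambda),z_k\ra-\eta\|s_k(\lambda)\|_1-\eta\,c_k(\lambda)/\tau_k\ge\sigma_k+\ve\tau_k
\end{equation}
for $\lambda=\lambda^k$. The left side is affine on each cell. So \eqref{vertex} also holds for $\lambda=\lambda^{k,j}$, with a fixed $j$, along a further subsequence. At these vertices,
\[
\la s_k,z_k\ra\ge\eta\|s_k\|,\qquad\|s_k\|\ge\ve\tau_k,\qquad\eta c_k\le\tau_k\|s_k\|.
\]
They form a blocking subsequence, so $j$ is a blocking index. But \eqref{vertex} gives $\la s_k(\lambda^{k,j}),z_k\ra>\sigma_k$, contrary to the choice of $\mu^k$.
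\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:main1}
Let $\ox$ be a stationary point of the $C^2$ program \eqref{nlp} at which MSCQ and {\rm(EB)} hold. For every $\ve>0$ there is $\delta>0$ such that each $x\in\Sigma\cap\B_\delta(\ox)$ has the following properties.
\begin{itemize}
\item[(i)] $d\big(x+t(\ox-x),\Sigma\big)\le\ve t\|x-\ox\|$ for all $t\in[0,\delta]$.
\item[(ii)] $x$ is joined to $\ox$ by a path in $\Sigma$ of length at most $(1+\ve)\|x-\ox\|$.
\item[(iii)] $\varphi(x)=\varphi(\ox)$.
\end{itemize}
Furthermore, {\rm(LI)} holds at $\ox$.
\end{theorem}

\begin{proof}
(i) If the assertion fails, there are $\ve>0$, a sequence $x_k\to0$ in $\Sigma\setminus\{0\}$ and a scale $\tau_k^*$ such that
\begin{equation}\label{contra}
d(x_k+\tau_k^*z_k,\Sigma)>\ve\tau_k^*.
\end{equation}
Pass to the subsequence given by Lemma~\ref{lem:slope}. We claim that there is a constant $A_2$ such that
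\begin{equation}\label{track}
d(x_k+\tau_kz_k,\Sigma)\le A_2\sigma_k+o(\tau_k)\quad\text{for every scale with }\sigma_k=O(\tau_k).
\end{equation}

Fix such a scale. By \eqref{mu}, $\mu^k$ is $\tau$-small. Let $u_k=x_k+\tau_kz_k+w_k$ minimize
\[
\varphi(u)+2M\|u-x_k-\tau_kz_k\|^2\quad\text{over }u\in\Gamma\cap U.
\]
Using \eqref{weak} at $(x_k,0)$ and comparing $u_k$ with $x_k$, we get
\[
-M\tau_k^2-M\|w_k\|^2\le\varphi(u_k)-\varphi(x_k)\le2M\tau_k^2-2M\|w_k\|^2.
\]
Hence $\|w_k\|^2\le3\tau_k^2$ and $u_k$ is $\tau$-close. For large $k$, the point $u_k$ is interior to $U$, so $v_k:=-4Mw_k\in\partial f(u_k)$.

By Lemma~\ref{lem:two}(ii) and \eqref{dom}, $\la v_k,z_k\ra\le\sigma_k+o(\tau_k)$. Combining \eqref{lower} for $\mu^k$ with \eqref{upper}, we find
\[
\tau_k\sigma_k-A\sigma_k\|w_k\|-A\sigma_k^2-\tfrac M2\|w_k\|^2
\le\tau_k\sigma_k-4M\|w_k\|^2+\tfrac M2\|w_k\|^2+o(\tau_k^2).
\]
The terms $\tau_k\sigma_k$ cancel, leaving
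\[
3M\|w_k\|^2\le A\sigma_k\|w_k\|+A\sigma_k^2+o(\tau_k^2).
\]
Thus $\|w_k\|\le A_1\sigma_k+o(\tau_k)$, where $A_1$ depends only on $A$ and $M$. By (EB), $d(u_k,\Sigma)\le4M\kappa\|w_k\|$. This proves \eqref{track} with $A_2:=(1+4M\kappa)A_1$.

Suppose now that $\sigma_k>0$. Fix any $\omega>0$ and take the scale $\tau_k:=\omega\sigma_k$. By \eqref{track}, there are points
\[
y_k=x_k+\tau_kz_k+w_k'\in\Sigma\quad\text{with}\quad\|w_k'\|\le(A_2+o(1))\sigma_k.
\]
They are $\tau$-close, by \eqref{weak} at $(x_k,0)$ and at $(y_k,0)$. Apply \eqref{lower} to $y_k$ and $\mu^k$, and apply \eqref{upper} to $y_k$ and the subgradient $0$. This gives
\[
\omega\sigma_k^2-A\sigma_k\|w_k'\|-A\sigma_k^2\le M\|w_k'\|^2+o(\sigma_k^2).
\]
Therefore $\omega\le A+AA_2+MA_2^2$, which is impossible because $\omega$ was arbitrary. So $\sigma_k=0$, and then \eqref{track} contradicts \eqref{contra}.

(ii), (iii) Choose $\ve'\in(0,1)$ with $(1+\ve')/(1-\ve')\le1+\ve$. Take $\delta<1$ from (i) for $\ve'$, with $\B_\delta(0)\subset U$. Given $x\in\Sigma\cap\B_\delta(0)$ and $t\in(0,\delta]$, put $x^0:=x$ and choose successively $x^{j+1}\in\Sigma$ with $\|x^{j+1}-(1-t)x^j\|\le\ve't\|x^j\|$. Then
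\[
\|x^{j+1}\|\le\big(1-(1-\ve')t\big)\|x^j\|,\qquad\|x^{j+1}-x^j\|\le(1+\ve')t\|x^j\|.
\]
The resulting polygonal path runs from $x$ to $0$. Its length is at most $(1+\ve)\|x\|$, and each edge has length at most $2t\|x\|$. Letting $t\downarrow0$ and using the Arzel\`a--Ascoli theorem and the closedness of $\Sigma$, we obtain (ii). By \eqref{weak},
\[
|\varphi(x)|\le\tfrac M2\sum_j\|x^{j+1}-x^j\|^2\le M(1+\ve)t\|x\|^2,
\]
and $t\downarrow0$ gives (iii).

Finally, let $x\in\Gamma$ be near $0$, let $v$ be an element of least norm in $\partial f(x)$, and let $y\in\Sigma$ be nearest to $x$. Then $\varphi(y)=0$ and $\|x-y\|\le\kappa\|v\|$. If $\|v\|\le1$, inequality \eqref{weak} at $(x,v)$ and at $(y,0)$ yields
\[
|\varphi(x)|\le\big(\kappa+\tfrac12M\kappa^2\big)\|v\|^2.
\]
If $\|v\|>1$, the same bound holds near $0$ by continuity of $\varphi$. This proves (LI).
\end{proof}

Assertion (i) resembles the semismooth$^*$ property of Gfrerer and Outrata \cite{GO21}. Here it is derived for $\Sigma$ without assuming any such property of $\partial f$.

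In the next corollary the new implication is (a)$\Rightarrow$(c). The others are standard (cf.\ \cite{DMN14,LDZ24,RB25}).

\begin{corollary}\label{cor:min}
At a local minimizer $\ox$ of \eqref{nlp} satisfying MSCQ, the following are equivalent, and they imply {\rm(QG)}:
\begin{itemize}
\item[(a)] {\rm(EB)} holds;
\item[(b)] for some $\kappa>0$, $d(x,S)\le\kappa\,d(0,\partial f(x))$ for all $x\in\Gamma$ near $\ox$;
\item[(c)] {\rm(LI)} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{th:main1} gives (a)$\Rightarrow$(c). The points of $S$ near $0$ are local minimizers and hence stationary, so (b)$\Rightarrow$(a).

Assume (c) and put $\eta:=1/(4\sqrt\theta)$. For $x\in\Gamma$ near $0$, Ekeland's principle gives a local minimizer $y$ of $\sqrt\varphi+\eta\|\cdot-y\|$ on $\Gamma$ with $\|y-x\|\le\sqrt{\varphi(x)}/\eta$. If $\varphi(y)>0$, then $d(0,\partial f(y))\le2\eta\sqrt{\varphi(y)}$, which contradicts (LI). So $y\in S$, and (QG) holds. Together, (QG) and (LI) give (b).
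\end{proof}

\begin{corollary}\label{cor:alg}
The following assertions hold for the $C^2$ program \eqref{nlp}.
\begin{itemize}
\item[(i)] Suppose that $\Sigma$ is compact and that MSCQ and {\rm(EB)} hold at each of its points. Then $\varphi(\Sigma)$ is finite, and the distance between stationary points with different values is bounded away from zero.
\item[(ii)] Let $x^k\in\Gamma$ satisfy, for some $a,b>0$,
\[
\varphi(x^{k+1})\le\varphi(x^k)-a\|x^{k+1}-x^k\|^2,\qquad d\big(0,\partial f(x^{k+1})\big)\le b\|x^{k+1}-x^k\|.
\]
If MSCQ and {\rm(EB)} hold at a cluster point, the whole sequence converges R-linearly to that point.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $\varphi$ is locally constant on the compact set $\Sigma$. In (ii), the cluster point is stationary and satisfies (LI). Under the two displayed conditions, (LI) at a cluster point implies convergence \cite{ABS13} with an R-linear rate \cite{FGP15}.
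\end{proof}

For convex $\Gamma$, the projection residual $\|x-\Pi_\Gamma(x-\nabla\varphi(x))\|$ is at most $d(0,\partial f(x))$. The error bound of \cite{LT93} therefore implies (EB), and the conclusion of Corollary~\ref{cor:alg}(i) is the separation hypothesis of that paper.

\begin{remark}\label{rem:sharp}
Let $X:=\{0\}\cup\{\pm2^{-k}\mid k\ge1\}$.

(a) Theorem~\ref{th:main1} fails for $C^{1,1}$ objectives. The unconstrained function $\varphi(x)=\int_0^{|x|}d(s,X)\,ds$ has $\Sigma=X$ and $|\varphi'(x)|=d(x,\Sigma)$, but $\varphi(2^{-k})>0$.

(b) It also fails without a constraint qualification. Write $\Gamma=X$ as the zero set of a $C^\infty$ function and take $\varphi(x)=x^2$. Then $\Sigma=\Gamma$, so (EB) holds, while (iii) does not.

(c) At a stationary point that is not a minimizer, (LI) does not imply (EB). For $\varphi(x)=-x_1^2x_2-x_2^2$ on $\R\times\R_+$ we have $d(0,\partial f(x))\ge x_1^2+2x_2$. Hence $\Sigma=\{0\}$ and (LI) holds. However, $d(0,\partial f(t,0))=t^2$.
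\end{remark}

\section{From Quadratic Growth to the Error Bound under RCRCQ}

Let $Q(w)=\frac12\la w,Hw\ra$, with $H$ symmetric, be nonnegative on a polyhedral cone $C$. Put
\[
Z(C):=\{w\in C\mid Q(w)=0\},\qquad Q_v:=Q-\la v,\cdot\ra.
\]
Let $S(C,v)$ and $\Sigma(C,v)$ denote the sets of global minimizers and of stationary points of $Q_v$ on $C$. A point $w\in\Sigma(C,0)$ satisfies $\la Hw,w\ra=0$, so
\begin{equation}\label{zero}
\Sigma(C,0)=S(C,0)=Z(C).
\end{equation}
The critical cone at $y\in\Sigma(C,v)$ is
\[
C[y,v]:=T_C(y)\cap\{Hy-v\}^\perp.
\]
It lies in $\operatorname{span}C$. If $y\in S(C,v)$, then $Q\ge0$ on $C[y,v]$.

\begin{definition}\label{def:T}
A tilt $v$ is \emph{admissible} for $C$ if, for each $z\in Z(C)$, the set $S(C,v)$ contains $y+\R_+z$ for some $y$. In particular, $S(C,v)\ne\emptyset$.

Let $Q\ge0$ on a polyhedral cone $K$. Let $\cF$ be the smallest family of cones such that
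\begin{itemize}
\item $K[z,0]\in\cF$ for every $z\in Z(K)\setminus\{0\}$;
\item $C[y,v]\in\cF$ whenever $C\in\cF$, $v$ is admissible for $C$, and $y\in S(C,v)$.
\end{itemize}
The pair $(K,Q)$ satisfies the \emph{tilt condition} if
\begin{equation}\tag{T}
\Sigma(C,v)=S(C,v)\quad\text{for every }C\in\cF\text{ and every }v\text{ admissible for }C.
\end{equation}
\end{definition}

Each cone in $\cF$ arises from $K$ by deleting some inequalities and turning others into equalities, so $\cF$ is finite. Condition (T) involves $Q$ only on $\operatorname{span}K$. By Lemma~\ref{lem:rcrcq}(ii), under RCRCQ it does not depend on the multiplier used to define $Q$.

The admissible tilts are exactly those that preserve global quadratic growth.

\begin{lemma}\label{lem:qp}
Let $Q\ge0$ on a polyhedral cone $C$.
\begin{itemize}
\item[(i)] There is $\alpha>0$ with $Q\ge\alpha\,d(\cdot,Z(C))^2$ on $C$.
\item[(ii)] If $Q_v$ attains its minimum $m$ on $C$, and $Q_v-m\ge\alpha\,d(\cdot,S(C,v))^2$ on $C$ for some $\alpha>0$, then $v$ is admissible.
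\item[(iii)] Let $v$ be admissible and $m:=\min_CQ_v$. There are $\alpha,L>0$ such that $u\mapsto S(C,uv)$ is $L$-Lipschitz on $\R_+$ in the Hausdorff distance, and
\begin{equation}\label{Psi}
\Psi(w,u):=Q(w)-u\la v,w\ra-mu^2\ge\alpha\,d\big(w,S(C,uv)\big)^2\quad\text{on }C\times\R_+.
\end{equation}
Moreover, $\Psi(w,u)=0$ for $w\in S(C,uv)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is known (cf.\ \cite{LS00}), and it can be seen as follows. The graph of $\partial(Q+\delta_C)$ is a finite union of polyhedra, so (EB) holds at $0$ by Robinson's theorem \cite{R81}. Corollary~\ref{cor:min} gives growth near $0$, and homogeneity extends it to $C$.

For the remaining parts, note that $\Sigma(C,v)$ is the union, over the faces $F$ of $C$, of the polyhedra
\[
\{w\in F\mid v-Hw\in N_C(0)\cap F^\perp\}.
\]
On each of them the gradient of $Q_v$ is orthogonal to $F$, so $Q_v$ is constant there. Hence a nonempty $S(C,v)$ is a finite union $\bigcup_j(P_j+R_j)$, with polytopes $P_j$ and polyhedral cones $R_j$. Since $Q_v$ is constant on this union, $R_j\subset Z(C)$. The tilt $v$ is admissible exactly when $\bigcup_jR_j=Z(C)$.

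(ii) For $z\in Z(C)$ we have $Q_v(tz)=O(t)$, so $d(tz,S(C,v))=O(\sqrt t)$ as $t\to\infty$. Thus $z\in\bigcup_jR_j$.

(iii) We have $S(C,uv)=\bigcup_j(uP_j+R_j)$, by scaling for $u>0$ and by admissibility for $u=0$. This gives the Lipschitz property. The quadratic form $\Psi$ is nonnegative on $C\times\R_+$, and its zero set there is $Z':=\{(w,u)\mid w\in S(C,uv)\}$. Since $d(w,S(C,uv))\le(1+L)\,d((w,u),Z')$, part (i) applied to $\Psi$ gives \eqref{Psi}.
\end{proof}

Under RCRCQ, rescaling \eqref{nlp} around almost stationary points always produces tilted quadratic programs on cones.

\begin{lemma}\label{lem:blow}
Let RCRCQ hold at $0\in\Sigma$. Let $x_k\to0$ in $\Gamma$, $0<\tau_k\to0$, and $v_k\in\partial f(x_k)$ with $v_k=o(\tau_k)$. Let $\lambda^k\to\bar\lambda$ be multipliers for $(x_k,v_k)$, and define $Q$ by $H=H_{\bar\lambda}$. Suppose that the limits
\[
\mu_i:=\lim\lambda_i^k/\tau_k,\qquad b_i:=\lim|q_i(x_k)|/\tau_k\qquad(i\in I)
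\]
exist in $[0,\infty]$. Put $B:=\{i\in I\mid\mu_i=\infty\}$, $J:=\{i\in I\setminus B\mid b_i<\infty\}$, and
\begin{gather*}
P:=\{h\mid\la a_i,h\ra=0\ (i\in E\cup B),\ \la a_i,h\ra\le b_i\ (i\in J)\},\\
G(h):=Q(h)-\sum_{i\in J}\mu_i\la a_i,h\ra,\qquad\Delta_k(h):=\frac{f(x_k+\tau_kh)-f(x_k)}{\tau_k^2}.
\end{gather*}
Then the following assertions hold.
\begin{itemize}
\item[(i)] If $h_k\to h$ and $\Delta_k(h_k)$ is bounded above, then $h\in P$ and $G(h)\le\liminf\Delta_k(h_k)$.
\item[(ii)] Every $h\in P$ is a limit of points $h_k$ with $\Delta_k(h_k)\to G(h)$.
\item[(iii)] $P$ is a translate of $C:=\{w\mid\la a_i,w\ra=0\ (i\in E\cup B),\ \la a_i,w\ra\le0\ (i\in J)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By complementarity, $b_i>0$ implies $\lambda_i^k=0$ for large $k$. If $h_k\to h$ and $u_k:=x_k+\tau_kh_k\in\Gamma$, then \eqref{taylor} gives
\begin{equation}\label{delta}
\Delta_k(h_k)=Q(h)+\sum_{i\in I}\frac{\lambda_i^k}{\tau_k}\cdot\frac{|q_i(u_k)|}{\tau_k}+o(1).
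\end{equation}
Also, $|q_i(u_k)|/\tau_k\to b_i-\la a_i,h\ra$ for $i\in I$, and $\la a_i,h\ra=0$ for $i\in E$. In \eqref{delta}, the terms with $i\in J$ tend to $-\mu_i\la a_i,h\ra$, and those with $i\notin B\cup J$ eventually vanish. The terms with $i\in B$ are nonnegative, and they stay bounded only if $\la a_i,h\ra=0$. This proves (i).

For $h\in P$, the point $x_k+\tau_kh$ violates by $o(\tau_k)$ the system in which the constraints in $B$ are equalities. By Lemma~\ref{lem:rcrcq}(i), this system has a solution $x_k+\tau_kh_k$ with $h_k\to h$. For it, the terms of \eqref{delta} with $i\in B$ vanish, which proves (ii).

Likewise, $x_k$ is within $O(\tau_k)$ of a point at which all constraints in $E\cup B\cup J$ vanish. Rescaling and taking a cluster point gives $h^0$ with $\la a_i,h^0\ra=0$ for $i\in E\cup B$ and $\la a_i,h^0\ra=b_i$ for $i\in J$. Then $P=h^0+C$.
\end{proof}

For $x_k=0$, $v_k=0$ and $\lambda^k=\bar\lambda$, the lemma gives $P=K$ and $G=Q$. It follows that at a local minimizer satisfying RCRCQ,
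\begin{equation}\label{tangent}
Q\ge0\ \text{on }K,\qquad\text{and}\qquad T_S(\ox)=Z(K)\ \text{if (QG) holds}.
\end{equation}
In particular, Definition~\ref{def:T} applies to the pair $(K,Q)$ of such a minimizer. The second main result is the following.

\begin{theorem}\label{th:main2}
The following assertions hold.
\begin{itemize}
\item[(i)] Let $\ox$ be a local minimizer of the $C^2$ program \eqref{nlp} at which RCRCQ holds, and let its pair $(K,Q)$ satisfy {\rm(T)}. Then {\rm(QG)}, {\rm(EB)} and {\rm(LI)} are equivalent at $\ox$.
\item[(ii)] Let $K$ be a polyhedral cone and $Q$ a quadratic form, nonnegative on $K$, that violate {\rm(T)}. There is $\varphi\in C^\infty(\R^n)$ such that $\varphi-Q$ vanishes to infinite order at $0$ and the problem $\min_K\varphi$ has the following properties. The origin is a global minimizer satisfying {\rm(QG)}, and it is a limit of stationary points with positive objective values. Both {\rm(EB)} and {\rm(LI)} fail there.
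\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to show that (QG) implies property (b) of Corollary~\ref{cor:min}. Suppose that (QG) holds with constant $\alpha$ and that (b) fails. Then there are $x_k\to0$ in $\Gamma$ and $v_k\in\partial f(x_k)$ with
\[
t_k:=d(x_k,S)>0,\qquad v_k=o(t_k).
\]
Put $r_k:=\|x_k\|\ge t_k$, and let $\lambda^k$ be a multiplier for $(x_k,v_k)$. By \eqref{weak}, $0\le\varphi(x_k)=O(t_k^2)$. Passing to a subsequence, assume that $x_k/r_k\to z$, that $\lambda^k\to\bar\lambda$, and that $\varphi(x_k)/t_k^2$ converges. We take $H=H_{\bar\lambda}$.

\emph{Step 1: the orders of magnitude.} Consider the finitely many sequences $t_k$, $r_k$, $\lambda_i^k$ and $|q_i(x_k)|$ with $i\in I$. We may assume that each is identically zero or positive, and that the ratio of any two positive ones converges in $[0,\infty]$. Keep one representative of each order of magnitude between $r_k$ and $t_k$. This gives sequences $\tau_k^0=r_k,\tau_k^1,\dots,\tau_k^p$ such that
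\[
\tau_k^{j+1}=o(\tau_k^j)\quad(j<p),\qquad\lim t_k/\tau_k^p\in(0,\infty).
\]

\emph{Step 2: the limit problem at level $j$.} Apply Lemma~\ref{lem:blow} with $\tau_k=\tau_k^j$. Denote the resulting objects by $P$, $G$ and $C_j$, and write $P=C_j-y_j$. Then
\[
G(w-y_j)=Q_{v^j}(w)+\text{const},\qquad v^j:=Hy_j+\sum_{i\in J}\mu_ia_i.
\]
Since $\mu_ib_i=0$ for $i\in J$, the origin is stationary for $G$ on $P$. In other words, $y_j\in\Sigma(C_j,v^j)$. The critical cone there is
\[
C_j[y_j,v^j]=\{w\mid\la a_i,w\ra=0\text{ if }i\in E\text{ or }\mu_i>0,\ \ \la a_i,w\ra\le0\text{ if }\mu_i=b_i=0\}.
\]
No multiplier or slack has an order of magnitude strictly between $\tau^j$ and $\tau^{j+1}$. So a limit $\mu_i$ or $b_i$ is positive at level $j$ exactly when it is infinite at level $j+1$. Hence
\begin{equation}\label{next}
C_{j+1}=C_j[y_j,v^j]\quad\text{for }j<p.
\end{equation}

Let $m:=-\lim\varphi(x_k)/\tau_k^2$, which is finite. Given $h\in P$, take $h_k$ from Lemma~\ref{lem:blow}(ii), and let $x_k+\tau_kh_k'$ be a point of $S$ nearest to $x_k+\tau_kh_k$. By (QG), the sequence $h_k'$ is bounded, and each of its cluster points $h'$ satisfies
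\[
G(h)-m\ge\alpha\|h-h'\|^2.
\]
In particular, $G\ge m$ on $P$. Since $\Delta_k(h_k')\to m$, Lemma~\ref{lem:blow}(i) gives $h'\in P$ and $G(h')=m$. Thus $Q_{v^j}$ attains its minimum and has global quadratic growth on $C_j$.

Finally, (QG) at $x_k$ gives $\alpha\lim(t_k/\tau_k)^2\le-m=G(0)-m$. Therefore
\begin{equation}\label{goon}
y_j\in S(C_j,v^j)\quad\Longrightarrow\quad j<p.
\end{equation}

\emph{Step 3: the top level.} For $j=0$ we have $b_i=-\la a_i,z\ra$ for all $i\in I$, so $J=I\setminus B$ and we may take $y_0=z$. Since $B$ contains all $i\in I$ with $\bar\lambda_i>0$, we have $C_0\subset K$. For $w\in K$, \eqref{taylor} gives
\[
\sum_{i\in I}\frac{\lambda_i^k}{r_k}\la a_i,w\ra=\frac1{r_k}\la\nabla_x\cL(0,\lambda^k),w\ra\longrightarrow-\la Hz,w\ra.
\]
All terms on the left are nonpositive. Hence $\la a_i,w\ra=0$ for $i\in B$, and passing to the limit gives $\la v^0,w\ra=0$. So $C_0=K$ and $Q_{v^0}=Q$ on $K$. By \eqref{zero}, the unit vector $z$ lies in $Z(K)=S(K,v^0)$. Now \eqref{goon} and \eqref{next} give $p\ge1$ and $C_1=K[z,0]\in\cF$.

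\emph{Step 4: induction.} Suppose that $C_j\in\cF$ for some $1\le j\le p$. By Step 2 and Lemma~\ref{lem:qp}(ii), $v^j$ is admissible for $C_j$. Condition (T) gives $y_j\in S(C_j,v^j)$. By \eqref{goon} and \eqref{next}, $j<p$ and $C_{j+1}\in\cF$. The induction reaches $j=p$, where this is a contradiction.

\medskip
(ii) Since (T) fails, there are $z\in Z(K)\setminus\{0\}$, cones $C_1=K[z,0],C_2,\dots,C_p$, tilts $v^j$ admissible for $C_j$, and points $y_j\in\Sigma(C_j,v^j)$ such that
\[
y_j\in S(C_j,v^j)\ \text{ and }\ C_{j+1}=C_j[y_j,v^j]\quad(j<p),\qquad y_p\notin S(C_p,v^p).
\]
We construct $C^\infty$ functions $\varphi_0,\dots,\varphi_p$ with the following properties, where $S_j:=\{x\in K\mid\varphi_j(x)=0\}$.
\begin{itemize}
\item[(A$_j$)] The difference $\varphi_j-Q$ vanishes to infinite order at $0$, and $\varphi_j\ge\alpha_jd(\cdot,S_j)^2$ on $K$ for some $\alpha_j>0$.
\item[(B$_j$)] There are distinct nonzero stationary points $x_k\to0$ of $\varphi_j$ on $K$, near each of which $\varphi_j$ is a quadratic polynomial with Hessian $H$. If $j<p$, they lie in $S_j$ and have critical cone $C_{j+1}$. If $j=p$, they have positive values.
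\end{itemize}
By Lemma~\ref{lem:qp}(i), we can start with $\varphi_0:=Q$ and $x_k:=z/k$.

\emph{Step 1: definition of $\varphi_j$.} Let $\varphi_{j-1}$ and its points $x_k$ be given. Write $C,v,y$ for $C_j,v^j,y_j$, and take $m,\alpha,L,\Psi$ from Lemma~\ref{lem:qp}(iii). Put $g_k:=\nabla\varphi_{j-1}(x_k)$ and $T_k:=T_K(x_k)$, so that $C=T_k\cap\{g_k\}^\perp$. By Hoffman's lemma, there is $\gamma_k>0$ with
\begin{equation}\label{hoff}
\la g_k,h\ra\ge\gamma_kd(h,C)\quad\text{for all }h\in T_k.
\end{equation}
Choose $\rho_k>0$ with $(\|H\|+1)\rho_k\le\gamma_k/4$ so small that the balls $\B_{4\rho_k}(x_k)$ are pairwise disjoint and avoid $0$. We also require that, on the $k$th ball, $K$ coincides with $x_k+T_k$ and $\varphi_{j-1}(x_k+h)=\la g_k,h\ra+Q(h)$.

Fix a $C^\infty$ function $\chi:\R^n\to[0,1]$ that equals $1$ on $\B_{1/4}(0)$ and vanishes outside $\B_{1/2}(0)$. Define
\[
u_k(h):=\ve_k\chi(h/\rho_k),\qquad\psi_k(x_k+h):=-u_k(h)\la v,h\ra-m\,u_k(h)^2.
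\]
Here $\ve_k>0$ is so small that
\[
\|\psi_k\|_{C^k}\le2^{-k},\quad\|\nabla\psi_k\|_\infty\le\tfrac{\gamma_k}4,\quad L\|\nabla u_k\|_\infty\le\tfrac12,\quad\ve_k(L+\|y\|)<\tfrac{\rho_k}4.
\]
Put $\varphi_j:=\varphi_{j-1}+\sum_k\psi_k$. The series converges with all derivatives, and each term vanishes near $0$. Its sum therefore vanishes to infinite order at $0$. For $\|h\|\le4\rho_k$,
\begin{equation}\label{local}
\varphi_j(x_k+h)=\la g_k,h\ra+\Psi\big(h,u_k(h)\big).
\end{equation}
The last term is $\gamma_k/2$-Lipschitz on $\B_{\rho_k}(0)$.

\emph{Step 2: growth.} Let $x=x_k+h\in K$ with $\|h\|\le\rho_k$, and let $h'$ be the projection of $h$ onto $C$. Both $\|h'\|$ and $\|h-h'\|$ are at most $\rho_k$. Put $F(w):=S(C,u_k(w)v)$. By \eqref{hoff}, \eqref{local} and \eqref{Psi},
\[
\varphi_j(x)\ge\tfrac{\gamma_k}2\|h-h'\|+\Psi\big(h',u_k(h')\big)\ge\|h-h'\|^2+\alpha\,d\big(h',F(h')\big)^2.
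\]
The map $F$ has nonempty closed values and is $\frac12$-Lipschitz in the Hausdorff distance. As in Nadler's theorem \cite{N69}, iterating nearest points from $h'$ gives a point $h''\in F(h'')$ with
\[
\|h''-h'\|\le2\,d\big(h',F(h')\big)\le2(\rho_k+L\ve_k).
\]
Thus $h''\in C$ and $\|h''\|<4\rho_k$, so $x_k+h''\in S_j$ by \eqref{local}. The Cauchy--Schwarz inequality now gives
\[
d(x,S_j)^2\le(1+4/\alpha)\,\varphi_j(x),
\]
with a constant independent of $k$.

Next let $x\in K$ lie outside all the balls $\B_{\rho_k}(x_k)$, so that $\varphi_j(x)=\varphi_{j-1}(x)$. Let $s\in S_{j-1}$ be nearest to $x$. If $s$ lies in no ball $\B_{\rho_k/2}(x_k)$, then $s\in S_j$. If it lies in the $k$th one, then $\|x-s\|\ge\rho_k/2$. Moreover, $S_j$ meets $\B_{\rho_k/4}(x_k)$, because $S(C,\ve_kv)$ has a point of norm at most $L\ve_k$. In both cases $d(x,S_j)\le3\,d(x,S_{j-1})$. This proves (A$_j$).

\emph{Step 3: the new stationary points.} Put $x_k':=x_k+\ve_ky\in K$. Since $u_k=\ve_k$ near $\ve_ky$, the function $\varphi_j$ is quadratic with Hessian $H$ near $x_k'$, and
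\[
\varphi_j(x_k')=\ve_k^2\big(Q_v(y)-m\big),\qquad\nabla\varphi_j(x_k')=g_k+\ve_k(Hy-v),\qquad\ve_k\|Hy-v\|\le\gamma_k/2.
\]
We have $T_K(x_k')=T_k+\R y$ and $T_C(y)=C+\R y$. Also $\la g_k,y\ra=0$, and $\la Hy-v,\cdot\ra\ge0$ on $T_C(y)$. Hence \eqref{hoff} gives
\[
\la\nabla\varphi_j(x_k'),w\ra\ge\tfrac{\gamma_k}2\,d\big(w,T_C(y)\big)\quad\text{for all }w\in T_K(x_k').
\]
So $x_k'$ is stationary, and its critical cone is $T_C(y)\cap\{Hy-v\}^\perp=C[y,v]$. This proves (B$_j$).

The function $\varphi:=\varphi_p$ has the stated growth and stationary points. Those points violate (LI), so (EB) fails by Corollary~\ref{cor:min}.
\end{proof}

The next corollary relates (T) to the test for tilt stability.

\begin{corollary}\label{cor:psd}
Let $Q\ge0$ on a polyhedral cone $K$.
\begin{itemize}
\item[(i)] Condition {\rm(T)} holds if $Q\ge0$ on $\operatorname{span}K[z,0]$ for every $z\in Z(K)\setminus\{0\}$. In particular, it holds if $Z(K)=\{0\}$ or if $Q\ge0$ on $\operatorname{span}K$.
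\item[(ii)] If $Z(K)$ is a nonzero subspace, then {\rm(T)} holds if and only if $Q\ge0$ on $\operatorname{span}K$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Each $C\in\cF$ lies in the span of one of the cones $K[z,0]$. So $Q_v$ is convex on $C$ for every $v$.

(ii) Only necessity remains. For $z\in Z(K)$ and $w\in K$, the line $w+\R z$ lies in $K$. Since $Q$ is nonnegative on this line, $\la Hz,w\ra=0$. Hence $K=K[z,0]\in\cF$.

Take $y$ in the relative interior of $K$ and put $v:=Hy$. Then $v\perp Z(K)$, so $Q_v$ is invariant on $K$ under translation by $Z(K)$. By Lemma~\ref{lem:qp}(i), it is coercive on $K\cap Z(K)^\perp$. Therefore $v$ is admissible. The point $y$ is stationary, so (T) makes it a minimizer, and this forces $Q\ge0$ on $\operatorname{span}K$.
\end{proof}

\begin{remark}
Suppose that RCRCQ and (QG) hold at $\ox$, and that $S$ is a $C^1$ manifold of positive dimension near $\ox$. By \eqref{tangent} and Corollary~\ref{cor:psd}(ii), condition (T) is then the test of \cite{CTY25} with ``definite'' replaced by ``semidefinite''. This semidefiniteness is automatic when $K$ is a subspace, as for unconstrained problems or under strict complementarity. That is why no such condition appears in \cite{RB25}. The case $Z(K)=\{0\}$ corresponds to the isolated minimizers treated in \cite{CHNT21}.
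\end{remark}

\begin{example}\label{ex:1}
On $\Gamma=\R\times\R_+^2$, consider the polynomial
\[
\varphi(x)=(x_2-x_1^2)^2+(x_2-x_1^2)x_3+x_3^2+5x_2x_3.
\]
We have $\varphi(x)\ge\frac12\big((x_2-x_1^2)^2+x_3^2\big)$ on $\Gamma$. Thus $S=\{(t,t^2,0)\mid t\in\R\}$, and (QG) holds at $0$. At $x(t)=(t,0,t^2/2)$ with $t>0$,
\[
\varphi(x(t))=\tfrac34t^4,\qquad\nabla\varphi(x(t))=(3t^3,t^2,0),\qquad d\big(0,\partial f(x(t))\big)=3t^3.
\]
So (LI) fails, and hence so does (EB), although the constraint gradients are linearly independent and $S$ is a smooth curve. Here $K=\Gamma$, the form $Q(w)=w_2^2+6w_2w_3+w_3^2$ is indefinite, and $Z(K)$ is a line.
\end{example}

\begin{example}\label{ex:2}
Again let $\Gamma=\R\times\R_+^2$ and $\ox=0$.

(a) The function $\varphi(x)=(x_2+x_3-x_1^2)^2$ satisfies $\varphi\ge d(\cdot,S)^2$ on $\Gamma$, and its form $Q$ is positive semidefinite. By Theorem~\ref{th:main2}(i), (EB) holds. The set $S=\{x\in\Gamma\mid x_2+x_3=x_1^2\}$ is two-dimensional, while its tangent cone at $0$ is a line. Thus the error bound does not make the solution set a manifold.

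(b) Let $\varphi$ be any $C^2$ function with $\varphi(x)=x_2x_3+o(\|x\|^2)$ that has a local minimum on $\Gamma$ at $0$. Then $K=\Gamma$, $Q(w)=w_2w_3$, and $Z(K)$ consists of two half-planes. A tilt bounded below on $K$ has $v_1=0$ and $v_2,v_3\le0$, and it is admissible only if $v=0$. The family $\cF$ consists of $K$ and two planes on which $Q$ vanishes. By \eqref{zero}, (T) holds, although the hypothesis of Corollary~\ref{cor:psd}(i) fails at $z=(1,0,0)$. For every such $\varphi$, (QG) implies (EB).
\end{example}

\section{Concluding Remarks}

For NLPs with $C^2$ data under MSCQ, the error bound alone connects the stationary set locally, makes the objective locally constant on it, and yields the \L ojasiewicz inequality with exponent $1/2$. Under RCRCQ, condition (T) identifies exactly the pairs $(K,Q)$ for which quadratic growth implies the error bound in every program having that pair. An individual program may still satisfy the error bound when (T) fails, as every quadratic program does. Two questions remain open here.

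\begin{enumerate}
\item Does Theorem~\ref{th:main1} hold for second-order cone or semidefinite programs with $C^2$ data under MSCQ? The proof of Lemma~\ref{lem:slope} uses polyhedrality.
\item Is there a counterpart of Theorem~\ref{th:main2} under MSCQ alone? The Hessian of the Lagrangian may then depend on the multiplier even on the critical cone, and the rescaled limits need not be quadratic programs.
\end{enumerate}

\end{document}
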